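# A Short Hardness Proof for the Cold Start Interview Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system can learn the profile of a new user by asking her to rate a few items. Optimal interview design (OID), known in statistics as A-optimal design, asks which $b$ items minimize the expected squared error of the learned profile. Biswas, Lakshmanan and Basu Ray showed that OID is NP-hard. We give a proof of a few lines, by reduction from Exact Cover by 3-Sets. Each triple is replaced by the three columns of one fixed $3\times3$ reflection, and the analysis consists of expanding a square and computing an inner product modulo 3. With one more paragraph, the same reduction gives hardness of approximation.

## 1 Introduction

Recommender systems based on matrix factorization represent users and items by vectors in $\mathbb R^d$ and predict ratings by inner products. A user who has just arrived has no ratings from which her vector could be estimated. One remedy is an interview, in which she rates $b$ items chosen by the system. Biswas, Lakshmanan and Basu Ray [2] cast the choice of these items as an optimization problem, *optimal interview design*, and their main theorem is that it is NP-hard.

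There is a natural plan for proving such a theorem. Among unit vectors, the best possible interview of size $d$ is an orthonormal basis, and disjoint sets have orthogonal indicator vectors. The obstacle is a dimension count. An exact cover of $3q$ points by triples supplies only $q$ vectors in $\mathbb R^{3q}$, while the error is finite only when the chosen vectors span the space. In [2], the missing dimensions are filled with dummy items, and much of the proof goes into controlling them.

**Our Contributions:** First, we remove this obstacle by giving each triple *three* vectors, which form an orthonormal basis of its three coordinates. The basis is chosen so that vectors of two different overlapping triples are never orthogonal. Exact covers then correspond to orthonormal bases of the whole space, and NP-hardness follows (Section 5.1). The proof has no dummy items, parameters or eigenvalues. The only outside result it uses is the NP-completeness of Exact Cover by 3-Sets (X3C).

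Second, we make the argument quantitative. This recovers the inapproximability bound of [2] and, given the known gap version of three-dimensional matching, the constant-factor hardness of [7] (Section 5.2).

Section 2 compares earlier proofs, Section 3 defines the problem, and Section 4 proves the one identity we need. Section 6 concludes.

## 2 Related Work

Earlier hardness proofs fall into two groups.

**Hardness of OID.** The proof in [2] also starts from X3C. It takes one indicator vector per triple and adds $3q$ long dummy vectors. It then shows that an optimal interview contains all the dummies, and studies the spectrum of an associated weighted graph to identify the optimal interviews. This takes four claims and two lemmas.

Nikolov, Singh and Tantipongpipat [7] prove that A-optimal design is NP-hard to approximate within some constant, even when $b=d$. They reduce from Partition into Triangles, using the columns of the incidence matrix of a graph. The three vectors of a triangle are not orthogonal, so their target value $3d/4$ is above the bound $d/2$ that follows from the lengths of the vectors. Other subgraphs therefore have to be excluded by a separate analysis of the objective on incidence matrices. Our reduction also has $b=d$ and three vectors per triple. However, its target value equals the bound that follows from the lengths, so that analysis is not needed.

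**Hardness of Neighboring Problems.** Çivril and Magdon-Ismail [3] encode an exact cover as a set of orthonormal columns to prove hardness of maximum volume selection and related problems. We borrow this idea. Ipsen and Saibaba [5] extend it to many criteria, including the Frobenius norm of the pseudoinverse, for $b\le d/3$. In that range the OID objective is always infinite. Li [6] uses Independent Set and the arithmetic–harmonic mean inequality to prove hardness when a positive ridge term is added. Bansal and Xu [1] give an elementary proof of very strong inapproximability under partition constraints, which OID does not have.

Thus the hardness statements below are known, as is the principle that orthonormal vectors are optimal. What we believe to be new is the reduction, together with its analysis modulo 3.

## 3 Preliminaries & Problem Statement

There are $n$ items. Item $j$ has a latent vector $v_j\in\mathbb Q^d$ and a rational noise level $\sigma_j>0$. For a set $B$ of items, let $V_B$ be the matrix with columns $v_j$, $j\in B$, and let $C_B$ be the diagonal matrix of the corresponding $\sigma_j$. The expected squared error of the weighted least squares profile is

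$$f(B)=\operatorname{tr}\big((V_BC_B^{-2}V_B^T)^{-1}\big).$$

As usual, $f(B)=\infty$ if the matrix to be inverted is singular.

**Problem 1 (Optimal Interview Design [2, Problem 2]).** Given the item vectors, the noise levels and a budget $b$, find a set $B$ of $b$ items minimizing $f(B)$.

We write $\|M\|_F^2=\operatorname{tr}(M^TM)$ for the sum of the squared entries of $M$. We write $e_x$ for a standard basis vector and $\mathbf 1_S$ for the indicator vector of a set $S$.

## 4 Solution Framework

Our instances will have unit vectors, unit noise and budget $d$. In this setting, the error measures how far the interview is from an orthonormal basis. The following is a matrix form of the familiar identity $t^{-2}+t^2=2+(t^{-1}-t)^2$.

**Lemma 1.** *Suppose all item vectors have length 1, all $\sigma_j=1$, and $|B|=d$. If $A=V_B$ is invertible, then*

$$f(B)=d+\|A^{-1}-A^T\|_F^2. \tag{1}$$

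*Hence $f(B)\ge d$ always, with equality iff the vectors of $B$ are pairwise orthogonal.*

*Proof.* Take traces in

$$(A^{-1}-A^T)^T(A^{-1}-A^T)=(AA^T)^{-1}-2I+AA^T.$$

Since $A$ has $d$ unit columns, $\operatorname{tr}(AA^T)=d$, which gives (1). So $f(B)=d$ iff $A$ is invertible with inverse $A^T$, that is, iff $A^TA=I$. ∎

## 5 Technical Results

### 5.1 Hardness

**Theorem 1.** *OID is NP-hard. This holds even when $b=d$, all noise levels are 1, and all coordinates lie in $\{0,\frac13,-\frac23\}$.*

We reduce from X3C, which is NP-complete [4]. An instance is a set $X$ of $3q$ points and a family $\mathcal S$ of 3-element subsets of $X$, called triples. The question is whether $\mathcal S$ contains an *exact cover*, that is, $q$ pairwise disjoint triples. We may assume that every point lies in some triple, since otherwise the answer is no.

**Reduction:** Index the coordinates by $X$, set $b=d=3q$, and set all noise levels to 1. For each $S\in\mathcal S$ and each $x\in S$, create an item with vector

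$$v_{S,x}=e_x-\tfrac23\mathbf 1_S .$$

The three vectors of $S$ vanish outside $S$, and on $S$ they are the columns of the Householder reflection

$$\frac13\begin{pmatrix}1&-2&-2\\-2&1&-2\\-2&-2&1\end{pmatrix}.$$

They are orthonormal, because $1+4+4=9$ and $-2-2+4=0$. In particular, the items together span $\mathbb R^X$, so the optimum is finite.

**Claim 1.** *Some set $B$ of $d$ items has $f(B)=d$ iff $\mathcal S$ contains an exact cover.*

The construction takes polynomial time and $f(B)\ge d$ for all $B$, so Claim 1 implies Theorem 1. To prove the claim, we determine which pairs of vectors are orthogonal.

**Claim 2.** *For distinct triples $S$ and $T$, the vectors $v_{S,x}$ and $v_{T,y}$ are orthogonal iff $S\cap T=\emptyset$.*

*Proof.* The integer vector $3v_{S,x}$ is congruent to $\mathbf 1_S$ modulo 3, and likewise for $T$. Therefore

$$9\,\langle v_{S,x},v_{T,y}\rangle\equiv|S\cap T|\pmod 3.$$

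If the triples meet, then $|S\cap T|$ is 1 or 2, so the inner product is nonzero. If they do not, the vectors have disjoint supports. ∎

**Proof of Claim 1:** The $3q$ vectors of an exact cover are pairwise orthogonal, so they have $f(B)=d$ by Lemma 1.

Conversely, let $f(B)=d$. By Lemma 1 the vectors of $B$ are pairwise orthogonal, so by Claim 2 the distinct triples they come from are pairwise disjoint. Each triple supplies at most three of the $3q$ items of $B$, so there are at least $q$ such triples. They form an exact cover. This proves Claim 1 and Theorem 1. ∎

### 5.2 Hardness of Approximation

**Theorem 2.** *Under the restrictions of Theorem 1, it is NP-hard to approximate OID*

*(a) within any factor less than $1+\frac1{27d}$;*

*(b) within some absolute constant factor $c>1$.*

We keep the same reduction. Let $\nu$ be the largest number of pairwise disjoint triples in $\mathcal S$.

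Part (a) needs only the hardness of X3C. Part (b), which is Theorem 1.7 in the arXiv version of [7], uses Petrank's gap theorem for three-dimensional matching [8] in the following form: *there is a constant $\varepsilon>0$ such that, given a family of triples on $3q$ points, it is NP-hard to distinguish $\nu=q$ from $\nu\le(1-\varepsilon)q$.*

**Claim 3.** *Every set $B$ of $d$ items satisfies $f(B)\ge d+(q-\nu)/27$.*

*Proof.* We may assume that $A=V_B$ is invertible. Let $a_1,\dots,a_d$ be its columns and $w_1^T,\dots,w_d^T$ the rows of $A^{-1}$. By (1),

$$f(B)-d=\sum_{i=1}^d\|w_i-a_i\|^2.$$

Call a column *clean* if it is orthogonal to all the other columns. By Claim 2, the distinct triples that supply clean columns are pairwise disjoint. So at most $3\nu$ columns are clean.

If $a_i$ is not clean, choose $j\ne i$ with $\langle a_i,a_j\rangle\ne0$. This inner product is an integer multiple of $1/9$. Since $\|a_j\|=1$ and $\langle w_i,a_j\rangle=0$, the Cauchy–Schwarz inequality gives

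$$\|w_i-a_i\|\ge|\langle w_i-a_i,a_j\rangle|=|\langle a_i,a_j\rangle|\ge\tfrac19.$$

Summing over the columns that are not clean gives $f(B)-d\ge(3q-3\nu)/81$. ∎

**Proof of Theorem 2:** If $\nu=q$, the optimum is $d$. By Claim 3, it is at least $d+\frac1{27}$ if $\nu\le q-1$, and at least $(1+\frac{\varepsilon}{81})d$ if $\nu\le(1-\varepsilon)q$. The value $f(B)$ can be computed exactly in polynomial time. Hence an approximation within a factor less than $1+\frac1{27d}$ would decide X3C, and one within a factor $c<1+\frac{\varepsilon}{81}$ would decide Petrank's gap problem. ∎

**Remark.** Part (a) covers the inapproximability factor $\alpha/\theta$ of [2]. That paper also works in dimension $d=3q$, with

$$\theta=\frac q{3+\eta^2}+\frac{2q}{\eta^2},\qquad \alpha=\theta+\frac2{(2+\eta^2)(3+\eta^2)(4+\eta^2)}.$$

Here $\eta$ is the length of the dummy vectors, and every choice allowed there has $\eta^2\ge5$ once $q\ge2$. Since $\theta\ge d/(3+\eta^2)$, we get

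$$\frac\alpha\theta\le1+\frac2{d(2+\eta^2)(4+\eta^2)}\le1+\frac2{63d}<1+\frac1{27d}.$$

## 6 Conclusion

Solving OID includes deciding whether a list of unit vectors contains an orthonormal basis. That question encodes exact cover once each triple is given the three columns of a fixed reflection. The reduction uses only three coordinate values, so the hardness is strong, and the identity that identifies the optimal interviews also gives the approximation gap.
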